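# Matching the Offline Optimum Takes Exactly Speed Four: Online Ring-All-Reduce Scheduling on a Fixed Cluster with a Known Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GADGET scheduler of Yu et al. serves ring-all-reduce learning jobs greedily, one time-slot after another. Even with an exact per-slot solver, its analysis guarantees only half of the offline utility. We study how far this can be improved on a fixed cluster with arbitrarily many resource types, when the online scheduler has unlimited computation and runs at speed $s\ge1$. We obtain three results: i) With a known horizon and $s\le 2.146$, the best deterministic competitive ratio is exactly $s/(s+1)$, which the greedy rule attains. ii) With a known horizon, speed 4 suffices to match the offline optimum, and no smaller speed does, even with randomization. For $s<4$, the best deterministic ratio is $1-\Theta(4-s)$. iii) With an unknown horizon, no constant speed suffices to match the optimum. The impossibility results also hold if the scheduler may exceed server capacities by a factor $s$ instead of running faster.

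## I. Introduction

Shared clusters must divide their resources among learning jobs before knowing which jobs will come next. For ring-all-reduce (RAR) jobs, Yu, Tian, Ji, Wu, Rajan, and Liu [1] modeled this task as an online utility maximization problem called DDLJS. Their algorithm, GADGET, seeks the largest utility gain in each slot. With an $\alpha$-approximate per-slot solver, this temporally greedy rule is $\frac{\alpha}{\alpha+1}$-competitive [1, Theorem 6]. Better ring embedding can therefore raise the guarantee to $1/2$, and the analysis stops there.

The model suggests that more should be possible. Jobs have no individual deadlines, so on a fixed cluster an allocation that is skipped now is still available later. This leads to our question: *If no allocation ever expires, how much utility must an online scheduler lose, and how much extra hardware removes the loss?*

There are two obstacles to an answer. *First*, the usual hard instances for online allocation withdraw the options that the algorithm passed over, and here the adversary cannot do so. *Second*, a faster scheduler can wait, inspect a batch of jobs, and pack it optimally. A lower bound must handle every mixture of waiting and acting at once.

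Our results are summarized below. They concern a fixed cluster with an unrestricted number of resource types, and they place no limit on the scheduler's computation.

- We construct instances in which two jobs conflict exactly when the online scheduler keeps them waiting at the same time. A counting condition guarantees that a set of such jobs can be completed offline (Lemma 2). All our lower bounds rest on it.

- For speeds $1\le s\le 2.146$, no deterministic scheduler beats the greedy ratio $s/(s+1)$, even if it knows the horizon (Theorem 4). In particular, the value $1/2$ from [1] is the deterministic limit, and at double speed the limit is $2/3$.

- With a known horizon, a batching scheduler of speed 4 earns at least the offline optimum (Theorem 5). At every speed $s<4$, deterministic schedulers lose a fraction $\Omega(4-s)$, and randomized schedulers also fall short (Theorem 6).

- GADGET never uses the horizon. We show that no scheduler with this property matches the optimum at any constant speed (Theorem 7).

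We do not determine the exact deterministic ratio for speeds between about $2.146$ and $4$, or the exact randomized ratio below speed 4.

Section II reviews earlier work, Section III gives background, and Section IV states the model. Section V contains the proofs, Section VI works out two examples, and Section VII concludes.

## II. Related Work

The closest work is [1], which proves no impossibility result for online scheduling. Its successor [2] treats communication contention, with a makespan objective and all jobs present from the start. The greedy analysis in [1] descends from submodular maximization under matroid constraints [3], [4]. The ratio $1/2$ is known to be optimal for efficient online submodular welfare algorithms unless NP = RP [5], and for deterministic slotted broadcast scheduling with deadlines [6]. Options expire in both problems, so these bounds do not transfer to a fixed cluster with one common horizon.

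Speed augmentation was developed in [7], [8]. For unit jobs on identical machines, the optimal deterministic ratio for online machine minimization is $e$, even with a common deadline [9], [10]. There the difficulty is that the optimal number of machines is unknown. Here the offline cluster is known, and the difficulty is which jobs will later fit together. Conflict graphs have been studied under the makespan objective [11]. Polytope scheduling [12] covers general packing constraints, and recent work sharpens its guarantees [13] and speed lower bounds [14] for completion and flow times. We know of no earlier result that determines the speed needed to match the offline utility under general packing constraints with a common horizon.

We borrow three ideas. Encoding cliques with one resource type per subset of jobs comes from vector scheduling [15], [16]. Postponing jobs to the next batch goes back to [17], and Devanur et al. [10] use phases that halve toward a common deadline. Finally, the proof of Theorem 6 leads to a perturbed form of the recurrence behind the factor 4 in online bidding [18]. Our contributions are the adversaries, the counting condition, and the arguments that turn these into tight bounds.

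## III. Temporally Greedy Scheduling: A Primer

**1) RAR Jobs and GADGET:** The workers of an RAR job pass gradients around a ring. They consume server resources, and a ring that spans several servers also reserves bandwidth. In each slot, GADGET chooses ring sizes and embeds the rings by randomized rounding. The overall ratio stated in [1] is $1/(3\Gamma+1)$, where $\Gamma$ bounds the ring size and capacities may be exceeded by instance-dependent factors. We isolate the loss that remains when embedding is solved exactly.

**2) Interval Packing:** We use one standard fact [19, Chapter 19]. A 0/1 matrix $A$ whose ones are consecutive in each column is totally unimodular. Hence, for an integer vector $b\ge0$, every linear function attains its maximum over $\{x: 0\le x\le1,\ Ax\le b\}$ at a 0/1 vector.

## IV. System Model and Problem Formulation

**1) Jobs and Allocations:** The slots are $1,\dots,T$, and $n_t=T-t+1$ is the number of slots from $t$ onward. Job $j$ is revealed at the start of slot $a_j$. It comes with per-worker resource demands, a bandwidth demand, a ring-size limit $N_j$, an integer worker-time budget $B_j$, and a concave nondecreasing utility $\mu_j$ with $\mu_j(0)=0$.

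An *allocation* gives each arrived job a ring of at most $N_j$ workers, within the server and link capacities. We identify it with its vector of worker counts. A schedule that gives job $j$ total worker-time $z_j\le B_j$ earns $\sum_j\mu_j(z_j)$. Let OPT be the best offline utility with one allocation per slot. This is Problem DDLJS, with its efficiency coefficients absorbed into $\mu_j$.

We make two assumptions:

- **(A1)** The cluster is fixed. Once the jobs of an allocation have arrived, its feasibility does not depend on the slot.
- **(A2)** Lowering worker counts preserves feasibility.

The notation of [1] also allows time-varying links, which (A1) excludes. Our hard instances satisfy both assumptions, so the impossibility results hold with or without them.

**2) Resource Augmentation:** A scheduler of *speed* $s\ge1$ has
$$m_t=\lceil sn_t\rceil-\lceil s(n_t-1)\rceil$$
rounds in slot $t$ and runs one allocation per round. For integer $s$, this is simply $m_t=s$. The limits $N_j$ apply per round, and the budgets are unchanged.

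The last $n$ slots contain $\lceil sn\rceil$ rounds, and $\lfloor s\rfloor\le m_t\le\lceil s\rceil$. Any $\ell$ consecutive slots contain at most $s\ell+1$ rounds. Applying this to level sets, every nonnegative monotone function $g$ on an interval of slots satisfies
$$\sum_t m_t\,g(t)\le s\sum_t g(t)+\max_t g(t).\tag{1}$$

A scheduler of *capacity* $s$ runs one allocation per slot, with all server capacities multiplied by $s$. We call a scheduler *$s$-augmented* if it has either speed $s$ or capacity $s$.

**3) Problem Statement:** Let ALG be the online utility. A scheduler is $\rho$-competitive if $\mathbb E[\mathrm{ALG}]\ge\rho\cdot\mathrm{OPT}$ on every instance. Except in Section V-E, it knows $T$. We seek $\rho^*(s)$, the supremum of the competitive ratios of deterministic schedulers of speed $s$.

Throughout, $H_T=\sum_{n=1}^T1/n$, and $\kappa^*=3.1461\ldots$ is the larger root of $\kappa-\ln\kappa=2$.

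## V. Solution Approach

### A. Basic Idea

The adversary cannot withdraw an old job, but it can choose which old jobs a new one fits with. It makes each new job conflict with all unserved jobs and fit with those already served. The online scheduler then completes only one job per round. An offline scheduler can postpone the jobs that were served early and run them together with later ones.

Section V-B makes this precise. Sections V-C to V-E apply it with three different arrival patterns, and give the matching schedulers for a known horizon.

### B. Backlog Instances

Fix an $s$-augmented scheduler and an upper bound $J$ on the number of jobs. Number the jobs in order of arrival. The cluster is a single server with one resource type, of capacity 1, for each nonempty set $Q\subseteq\{1,\dots,J\}$ with $|Q|\le\lfloor s\rfloor+1$. For fixed $s$, the number of types is polynomial in $J$.

Job $j$ has $N_j=B_j=1$ and utility $w_j\min\{z,1\}$, where $w_j>0$ is its *weight*. It demands one unit of type $Q$ if $j\in Q$ and no job $i\in Q$ with $i<j$ was served before slot $a_j$. Its other demands are zero. The adversary knows these demands when it releases $j$. (If positive demands are required, replace zero by a tiny $\eta$ and each capacity by $1+J\eta$.)

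We call the result a *backlog instance*. Let $c_j$ be the slot in which the online scheduler serves $j$, with $c_j=T$ if it never does. Job $j$ *waits* in the slots of $I_j=[a_j,c_j]$. For $p\le u$, define
$$W(p,u)=\{j: p\le a_j\le u\le c_j\},$$
the set of jobs that arrive in slot $p$ or later and wait in slot $u$.

**Lemma 1.** *In a backlog instance, the online scheduler serves at most $m_t$ jobs in slot $t$. Jobs with pairwise disjoint intervals $I_j$ fit together on the unaugmented server.*

*Proof.* Let $Q$ be a set of at most $\lfloor s\rfloor+1$ jobs that wait in slot $t$. For $i<j$ in $Q$ we have $c_i\ge t\ge a_j$, so every member of $Q$ demands one unit of type $Q$. A round therefore holds at most one job, and a slot with capacity $s$ holds at most $\lfloor s\rfloor\le m_t$.

If jobs $i<j$ demand the same type, then $a_i\le a_j\le c_i$, so their intervals meet. This proves the second claim. ∎

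**Lemma 2 (Offline Completion).** *Let $\mathcal K$ be a set of jobs in a backlog instance such that*
$$|\mathcal K\cap W(p,u)|\le n_p\qquad\text{for all }1\le p\le u\le T.\tag{2}$$
*Then an unaugmented offline schedule completes all of $\mathcal K$.*

*Proof.* Process $\mathcal K$ in nonincreasing order of $c_j$. Assign $j$ to the earliest slot in $[a_j,T]$ that holds no previously assigned job whose interval meets $I_j$. By Lemma 1, it suffices to show that such a slot always exists.

Suppose that $j$ is the first job for which it does not. Let $\mathcal C$ be the set of previously assigned jobs $i$ with $a_i\le c_j$. Every previously assigned job has $c_i\ge c_j$. Hence $\mathcal C$ consists of exactly those whose intervals meet $I_j$, and all its members wait in slot $c_j$.

Every slot of $[a_j,T]$ holds a member of $\mathcal C$. Let $p\le a_j$ be the smallest slot such that every slot of $[p,T]$ does.

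We claim that each $i\in\mathcal C$ assigned within $[p,T]$ has $a_i\ge p$. Otherwise $i$ skipped slot $p-1$, so some previously assigned job $h$ occupies that slot. Then $a_h\le p-1<c_j$, so $h\in\mathcal C$. This contradicts the minimality of $p$.

Thus $\mathcal K\cap W(p,c_j)$ contains $j$ and at least $n_p$ members of $\mathcal C$, which contradicts (2). ∎

### C. Optimality of the Temporally Greedy Approach

We first record the guarantee of [1], [3] at speed $s$. The argument is the standard one.

**Lemma 3.** *The speed-$s$ scheduler that maximizes the utility gain in every round is $\frac{s}{s+1}$-competitive.*

*Proof.* Let $f(z)=\sum_j\mu_j(\min\{z_j,B_j\})$. Let $Z$ be the final online worker-time vector, and let $o_1,\dots,o_T$ be an optimal schedule. Put $\Delta_u=f(Z+o_u)-f(Z)$. Monotonicity and concavity give $\mathrm{OPT}\le\mathrm{ALG}+\sum_u\Delta_u$.

By (A1) and (A2), a round in slot $t$ may use any $o_u$ with $u\le t$, trimmed to the remaining budgets. By concavity, the round gains at least $\bar\Delta_t=\max_{u\le t}\Delta_u$. This sequence is nonnegative and nondecreasing, and the last $n$ slots contain at least $sn$ rounds. Hence
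$$\mathrm{ALG}\ge\sum_tm_t\bar\Delta_t\ge s\sum_t\bar\Delta_t\ge s(\mathrm{OPT}-\mathrm{ALG}).\qquad∎$$

For the matching bound, we let the weights grow as the horizon approaches. A job that is served promptly has a short interval, so it is easy to add to an offline schedule. A job that is served late is harder to add, but it is worth less than a fresh job. The proof balances these two effects.

**Theorem 4 (Limit of Deterministic Scheduling).** *Let $s\ge1$ and $\kappa=\min\{s+1,\kappa^*\}$. For every deterministic $s$-augmented scheduler and every $T$, some backlog instance has*
$$\mathrm{ALG}\le\frac s\kappa\Big(1+\frac{3s+4}{H_T}\Big)\mathrm{OPT}.$$

*Proof.* In each slot $t$, release $\lceil sT\rceil+1$ jobs of weight $1/n_t$. At most $\lceil sT\rceil$ jobs are ever served, so from the arrivals of each slot we can select one *spare* job that is never served. The spares have total weight $H_T$.

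Let $\mathcal A$ be the set of served jobs. We will select a heavy subset of $\mathcal A$ that can be completed together with the spares.

*Step 1: A fractional selection.* For $j\in\mathcal A$, set
$$q_j=\frac1s\Big(\kappa-\frac{n_{a_j}}{n_{c_j}}\Big)^+ .$$
Since $n_{a_j}\ge n_{c_j}$ and $\kappa-1\le s$, we have $0\le q_j\le1$. Since $w_j=1/n_{a_j}$, we have $q_jw_j\ge(\kappa w_j-1/n_{c_j})/s$. Lemma 1 and (1) give $\sum_{j\in\mathcal A}1/n_{c_j}\le sH_T+1$. Therefore
$$\sum_{j\in\mathcal A}q_jw_j\ge\frac\kappa s\mathrm{ALG}-H_T-1.\tag{3}$$

*Step 2: The load of a slot.* Fix a slot $u$ and write $n=n_u$. The function $\varphi(x)=(\kappa-n/x)^+$ is nondecreasing on $(0,n]$, and $\varphi(n)=\kappa-1$. Because $2\le\kappa\le\kappa^*$,
$$\sum_{x=1}^n\varphi(x)\le\int_0^n\varphi(x)\,dx+\varphi(n)=n(\kappa-1-\ln\kappa)+\kappa-1\le n+\kappa-1.$$
If $u\in I_j$, then $n_{a_j}\ge n\ge n_{c_j}$, so $q_j\le\varphi(n_{c_j})/s$. By Lemma 1 and (1),
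$$\sum_{j\in\mathcal A:\,u\in I_j}q_j\le\frac1s\sum_{t\ge u}m_t\varphi(n_t)\le n+\kappa-1+\frac{\kappa-1}s\le n+4.$$

*Step 3: Trimming.* Put $q'_j=q_j\frac{n_{c_j}-1}{n_{c_j}+4}$. The function $\frac{x-1}{x+4}$ is increasing, so Step 2 yields
$$\sum_{j\in\mathcal A:\,u\in I_j}q'_j\le n_u-1=T-u\qquad\text{for every }u.\tag{4}$$
Since $q_jw_j\le1/n_{c_j}$ and $m_t\le s+1$, trimming reduces the left side of (3) by at most
$$(s+1)\sum_{x\ge1}\frac5{x(x+4)}=\frac{125}{48}(s+1)<3(s+1).$$

*Step 4: Rounding.* The constraint matrix of (4) has consecutive ones in each column. By the fact in Section III, there is a set $\mathcal A'\subseteq\mathcal A$ of weight at least $\frac\kappa s\mathrm{ALG}-H_T-(3s+4)$ with at most $T-u$ members waiting in each slot $u$.

Each set $W(p,u)$ contains at most $u-p+1$ spares and at most $T-u$ members of $\mathcal A'$, for a total of at most $n_p$. By Lemma 2, the spares and $\mathcal A'$ can all be completed offline. Hence $\mathrm{OPT}\ge H_T$ and $\mathrm{OPT}\ge\frac\kappa s\mathrm{ALG}-(3s+4)$. These two inequalities give the theorem. ∎

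As $T\to\infty$, Theorem 4 meets Lemma 3 for every $s\le\kappa^*-1$.

### D. The Speed Needed to Match the Optimum

At higher speeds, waiting gives a better guarantee than Lemma 3. For $k\ge1$, let *batch* $k$ consist of the jobs with $2^k-1\le n_{a_j}\le2^{k+1}-2$. Let *window* $k$ consist of the slots with $2^{k-1}\le n_t\le2^k-1$.

The batches partition the jobs, and the windows are disjoint. If batch $k$ is nonempty, then all $2^{k-1}$ slots of window $k$ exist, and the whole batch has arrived by the first of them.

> **Algorithm 1 (Halving Windows).** At the start of window $k$, compute a maximum-utility schedule of batch $k$ alone for the rounds of that window, within the job budgets. Execute it.

**Theorem 5 (Speed Four Suffices).** *Under (A1) and (A2), with $T$ known, Algorithm 1 at speed $s\ge2$ is $\min\{1,s/4\}$-competitive.*

*Proof.* Fix an optimal schedule with worker-times $z_j^*$, and fix a nonempty batch $k$. Delete all other jobs from this schedule. What remains is a list of $N=2^{k+1}-2$ allocations, padded with empty ones if necessary. Each is feasible throughout window $k$.

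Since $s\ge2$, the window has $R\ge s2^{k-1}-1\ge sN/4$ rounds. Choose $\min\{R,N\}$ of the $N$ allocations uniformly at random. Job $j$ of the batch then receives worker-time $z_j\le z_j^*$, with $\mathbb E z_j\ge\min\{1,s/4\}\,z_j^*$.

For $z_j^*>0$, concavity gives $\mu_j(z_j)\ge(z_j/z_j^*)\mu_j(z_j^*)$. Some choice therefore earns at least a $\min\{1,s/4\}$ fraction of the batch's contribution to OPT, and Algorithm 1 earns no less. Summing over the batches completes the proof. ∎

Algorithm 1 solves NP-hard subproblems, so Theorem 5 is not a polynomial-time guarantee. We now show that its constant 4 cannot be lowered.

**Theorem 6 (Speed Four Is Necessary).** *Let $1\le s<4$. For every deterministic $s$-augmented scheduler, there is a backlog instance whose jobs can all be completed offline and on which*
$$\mathrm{ALG}\le\Big(1-\frac{4-s}{1000}\Big)\mathrm{OPT}.$$
*Moreover, there is a $\delta_s>0$ such that no randomized $s$-augmented scheduler has a competitive ratio above $1-\delta_s$.*

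*Proof.* Put $\varepsilon=4-s\in(0,3]$, $L=\lceil10/\varepsilon\rceil$, and $T=2\cdot8^{4L}$.

*Step 1: The arrivals.* In slot $t$, release as many jobs of weight $1/n_t$ as possible, subject to $|W(p,t)|\le n_p$ for all $p\le t$.

This rule is well defined. The sets $W(p,t)$ are known at the start of slot $t$. Releasing nothing is allowed, because then $W(t,t)=\emptyset$ and $W(p,t)\subseteq W(p,t-1)$ for $p<t$. Each new job joins all $t$ sets, so after the release there is a slot $p(t)\le t$ with
$$|W(p(t),t)|=n_{p(t)}.\tag{5}$$

By Lemma 2, all jobs can be completed offline. Slot 1 receives $T$ jobs. By (5), slot $t+1$ receives no more jobs than were served in slot $t$, which is at most 4. We may therefore take $J=5T$. Using $H_T\le1+\ln T$ and $L\le13/\varepsilon$, we get
$$\mathrm{OPT}\le1+4H_T\le8+34L\le500/\varepsilon.\tag{6}$$

*Step 2: A backward chain.* Let $y_0=0$. While $y_k<T$, define
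$$t_k=T-y_k,\qquad P_{k+1}=W(p(t_k),t_k),\qquad y_{k+1}=n_{p(t_k)}.$$
Then $y_{k+1}\ge y_k+1$, so the process ends with $y_K=T$ for some $K$.

By (5), $|P_k|=y_k$, and each job of $P_k$ has weight at least $1/y_k$. Since $t_{k+1}=p(t_k)-1$, the jobs of $P_{k+1}$ arrive in $(t_{k+1},t_k]$. Hence the sets $P_k$ are disjoint.

Let $d_k$ be the fraction of $P_k$ that is never served. Then
$$\mathrm{OPT}-\mathrm{ALG}\ge D:=\sum_{k=1}^Kd_k.$$
Let $S_k=\sum_{i=1}^k(1-d_i)y_i$ count the served jobs of $P_1\cup\dots\cup P_k$. No job of $P_1\cup\dots\cup P_{k+1}$ is served before slot $t_k$, and $n_{t_k}=y_k+1$. Lemma 1 gives
$$S_{k+1}\le\lceil s(y_k+1)\rceil\qquad(0\le k<K).\tag{7}$$
By (6), the deterministic claim follows once we show $D\ge1/2$. Suppose that $D<1/2$.

*Step 3: The chain is long.* By (7), $y_{k+1}/2\le S_{k+1}\le4(y_k+1)$. Thus $y_{k+1}+2\le8(y_k+2)$, and so $y_k<2\cdot8^k$. Since $y_K=T$, we have $K>4L$.

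*Step 4: A long chain is impossible.* For $L\le k<4L$ we have $y_k\ge k\ge10/\varepsilon$. So (7) gives
$$S_{k+1}\le sy_k+5\le(4-\varepsilon/2)y_k.$$
Put $\theta_k=S_{k-1}/S_k\in[0,1]$ for $k\ge1$. For $L\le k<4L$,
$$\theta_{k+1}(1-\theta_k)=\frac{(1-d_k)y_k}{S_{k+1}}\ge\frac{1-d_k}{4-\varepsilon/2}.$$
By the inequality of arithmetic and geometric means,
$$1+\theta_{k+1}-\theta_k\ge\sqrt{\frac{1-d_k}{1-\varepsilon/8}}\ge(1-d_k)\Big(1+\frac\varepsilon{16}\Big).$$
Summing over these $3L$ values of $k$ gives $3L+1\ge(3L-\frac12)(1+\frac\varepsilon{16})$, that is, $\varepsilon(3L-\frac12)\le24$. But $\varepsilon(3L-\frac12)\ge30-\frac32$. This contradiction proves $D\ge1/2$.

*Step 5: Randomized schedulers.* The adversary can produce only finitely many instances, say $\Phi$, where $\Phi$ depends only on $s$. Run it against each outcome of the scheduler's random bits. Some instance is produced with probability at least $1/\Phi$.

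Fix this instance in advance. For the random bits that produced it, the execution is unchanged and loses at least $\frac\varepsilon{1000}\mathrm{OPT}$. No execution earns more than OPT, which is the total weight. Hence $\delta_s=\varepsilon/(1000\Phi)$ works. ∎

For jobs with $N_j=B_j=1$, the four rounds of a slot can be merged into one allocation of capacity 4. For these jobs, the threshold is therefore exactly 4 under capacity augmentation as well.

### E. Scheduling Without the Horizon

Algorithm 1 uses $T$, whereas GADGET does not. The next theorem shows that this information is needed.

**Theorem 7 (Unknown Horizon).** *For every integer $s\ge1$, there is a $\delta'_s>0$ such that no randomized $s$-augmented scheduler that is not told $T$ has a competitive ratio above $1-\delta'_s$.*

*Proof.* We use a backlog instance with job classes $1,\dots,s+1$. Jobs of class $i$ have weight $M^{-i}$, where $M$ is chosen below. Define
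$$h_1=0,\qquad b_i=s(h_i+1),\qquad h_{i+1}=h_i+b_i.$$

In every slot, release one job of each class. Stop after the release of the first slot $t^*$ in which, for some $i$, more than $b_i$ jobs of class $i$ wait. Take the smallest such $i$, and set $T=t^*+h_i$.

While releases continue, at least $(s+1)t-s(t-1)>t$ jobs wait in slot $t$. Hence $t^*\le b_1+\dots+b_{s+1}=h_{s+2}$, and we may take $J=(s+1)h_{s+2}$.

From slot $t^*$ onward, the scheduler serves at most $s(h_i+1)=b_i$ jobs. It therefore misses a job of class $i$.

On the other hand, in every slot at most $b_1+\dots+b_{i-1}=h_i$ jobs of classes $1,\dots,i-1$ wait. This holds up to $t^*$ by the choice of $t^*$ and $i$, and afterward because nothing arrives. For $p\le t^*$, exactly $t^*-p+1$ jobs of class $i$ arrive in slot $p$ or later. So $W(p,u)$ contains at most $h_i+t^*-p+1=n_p$ jobs of classes $1,\dots,i$. For $p>t^*$ it is empty. By Lemma 2, OPT is at least the total weight $V$ of classes $1,\dots,i$.

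The number of possible outcomes of this construction, each consisting of the arrivals, the demands, $T$, and $i$, is at most some $\Phi$ that depends on $s$ but not on $M$. Choose $M=2\Phi J$. As in Theorem 6, fix an outcome of probability at least $1/\Phi$. On that instance, even crediting the scheduler with all jobs of classes above $i$,
$$\mathbb E[\mathrm{ALG}]\le V-\frac{M^{-i}}\Phi+JM^{-i-1}\le\mathrm{OPT}-\frac{M^{-i}}{2\Phi}.$$
Since $\mathrm{OPT}\le J/M=1/(2\Phi)$, we may take $\delta'_s=M^{-(s+1)}$. ∎

Returning to a known horizon, Lemma 3 and Theorems 4–6 combine as follows. A single job shows that $\rho^*(s)\le1$ at every speed.

**Theorem 8 (Speed Versus Utility).** *Consider Problem DDLJS under (A1) and (A2), with a known horizon, arbitrarily many resource types, and unlimited computation. For $1\le s\le4$,*
$$\frac s{\min\{s+1,\,4\}}\le\rho^*(s)\le\min\Big\{\frac s{\min\{s+1,\,\kappa^*\}},\ 1-\frac{4-s}{1000}\Big\}.$$
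*In particular, $\rho^*(s)=s/(s+1)$ for $1\le s\le\kappa^*-1=2.1461\ldots$. A 1-competitive scheduler of speed $s$, deterministic or randomized, exists if and only if $s\ge4$.*

## VI. Numerical Examples

At integer speeds, Theorem 8 gives the following values.

| Speed $s$ | 1 | 2 | 3 | 4 or more |
|---|---|---|---|---|
| $\rho^*(s)$ | $1/2$ | $2/3$ | between $0.75$ and $0.954$ | $1$ |

The general proofs use long horizons and unequal weights. Two cases need neither.

**1) Speed One:** Use the arrivals of Theorem 4 with all weights equal to 1. Discard the last job served online. The other served jobs have distinct values $c_j\le T-1$, so at most $T-u$ of them wait in slot $u$. Lemma 2 completes them together with the $T$ spares. Hence $\mathrm{OPT}\ge T+\mathrm{ALG}-1$. Since $\mathrm{ALG}\le T$, every deterministic scheduler has ratio at most $T/(2T-1)$, which is below $0.53$ already for $T=10$.

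**2) Speed Three:** Use the arrival rule of Theorem 6 with any horizon $T$ and all weights equal to 1. Suppose that a speed-3 scheduler completes every job. Then $y_k=S_k-S_{k-1}$. Setting $S_k=0$ for $k\le0$, inequality (7) gives
$$S_{k+1}-3S_k+3S_{k-1}\le3\qquad\text{for all }k<K.$$
Add these inequalities for $k=K-1,K-2,K-3,K-4$ with multipliers $1,2,3,3$. The result is $y_K+9S_{K-5}\le27$, so $T\le27$. With 28 slots, every deterministic speed-3 scheduler can therefore be forced to miss a job, although an offline scheduler completes them all at speed 1.

## VII. Conclusion

We studied how far GADGET's temporal guarantee can be improved on a fixed cluster with arbitrarily many resource types and unlimited computation. Among deterministic schedulers, the exact greedy rule is optimal up to speed $2.146$. Matching the offline optimum takes exactly speed 4 when the horizon is known, and is impossible at any constant speed when it is not.

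Our results leave open the value of $\rho^*(s)$ for $\kappa^*-1<s<4$, including $\rho^*(3)$, and the exact randomized ratios below speed 4. The number of resource types in our hard instances grows with the horizon, so the best bounds for a fixed number of types may be different.
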